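# Spectral clustering with data-driven layer aggregation: the exact error for o(n) sparse layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Weng and Feng gave a formula for the limiting mis-clustering error of spectral clustering on a weighted sum of the layers of a network with $n$ nodes. They assume a fixed number of layers, one deterministic weight vector, and degrees of order at least $\log^4 n$. We prove that the formula holds simultaneously for all supercritical weight vectors, signed or data-dependent, when there are $L=o(n)$ layers and the aggregated degree diverges at any rate. In this generality the spectral embedding needs a cap on its leverage scores. With boundedly many layers and degrees $\gg\log n$ it needs none. As consequences, we obtain the exact dynamics of iterative spectral clustering and show that weights learned from the network attain the error of the oracle weights. The order $n$ is optimal. For two communities, the oracle error is attainable at every supercritical signal strength if and only if $L=o(n)$.

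*Keywords:* Adaptive Estimation; Community Detection; Multi-layer Networks; Partial Recovery; Spectral Clustering; Universality

## 1 Introduction

A multi-layer network records several kinds of edges on one set of nodes. When the layers share a community structure, a simple way to find it is to form a weighted sum of the adjacency matrices and cluster the rows of its leading eigenvectors (Chen and Hero, 2017). Layers differ in quality, so the weights matter, and they must usually be learned from the network that is being clustered.

For one layer, spectral clustering is well understood when the signal-to-noise ratio (SNR) diverges (Lei and Rinaldo, 2015; A. Zhang, 2023). At bounded SNR a positive fraction of the nodes is mis-clustered, and the question is how large it is. In this regime Deshpande, Abbe and Montanari (2017) found the Bayes-optimal performance for two communities. Montanari and Sen (2016) showed that semidefinite programming approaches the detection threshold at large degree. Lebeau, Chatelain and Couillet (2024) derived Gaussian eigenvector fluctuations in spiked models.

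For several layers, information-theoretic limits at bounded SNR were studied by Mayya and Reeves (2019), Ma and Nandy (2023), Yang, Lin and Sen (2024), and Gong, Huang and Li (2026). Sharp spectral thresholds were obtained by Yang, Sen and Lu (2026) for multi-view spiked matrices and by Fernandez, Stephan and Zhu (2026) for non-uniform hypergraphs. These works do not address learning the strengths of a growing number of layers. For growing $L$, Chen, Liu and Ma (2022) obtained minimax error exponents. Lei, Zhang and Zhu (2023) located the statistical and computational thresholds for consistency when the signs of the layers are unknown. The recovery guarantees in those two papers concern diverging SNR.

Our starting point is Theorem 1 of Huang, Weng and Feng (2020), referred to below as HWF. It gives the limiting error at bounded SNR for a deterministic convex weight vector, with $L$ fixed and degrees $\gtrsim\log^4n$. HWF use it to motivate two ways of learning the weights, but the theorem does not apply to learned weights.

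This paper makes three contributions.

1. We prove the error formula uniformly over the weights, for $L=o(n)$ and any diverging aggregated degree (Theorem 1). Individual layers may be almost empty.
2. We prove that learned weights attain the oracle error. We also determine the limiting update of iterative spectral clustering, including the bias from reusing the data (Theorems 2 and 3).
3. We show that when $L$ is of order $n$, every estimator can be reduced to guessing although the oracle succeeds (Theorem 4).

Our clustering step fits a Gaussian mixture, as HWF recommend, and the results hold for any fixed number $K$ of communities. They hold for $k$-means when $K=2$. For $k$-means with $K\ge3$ they are conditional on a geometric property that HWF's theorem also uses; see Section 2.6.

The proofs draw on several earlier ideas. Comparing a sparse graph with a Gaussian matrix by smoothing and Lindeberg replacement follows Chatterjee (2005) and Montanari and Sen (2016). Grothendieck's inequality was brought to community detection by Guédon and Vershynin (2016), and truncated Gaussian rounding appears in Charikar and Wirth (2004). The lower bound is a second moment argument in the tradition of Banks et al. (2016) and Perry, Wein and Bandeira (2020). What we add is a comparison that is uniform over $o(n)$ weights, and a rigidity argument that converts optimal values into the distribution of the embedding.

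## 2 Detecting communities with data-driven layer weights

### 2.1 Definitions and problem statement

**Definition 1** (Balanced multi-layer planted partition model, MPPM). The labels $c_1,\dots,c_n$ are independent and uniform on $[K]$. Given the labels, the entries $A^{(\ell)}_{ij}=A^{(\ell)}_{ji}$, for $i\le j$ and $\ell\in[L]$, are independent Bernoulli variables. The mean is $p_\ell\in(0,1)$ if $c_i=c_j$ and $q_\ell\in(0,1)$ otherwise.

We fix $K\ge2$ and write $r=K-1$. All other parameters may depend on $n$, and $p_\ell<q_\ell$ is allowed. The error $\operatorname{err}(\hat c)$ is the fraction of wrong labels, minimized over relabelings. Put

$$d_\ell=\frac nK\big[p_\ell(1-p_\ell)+rq_\ell(1-q_\ell)\big],\qquad \beta_\ell=\frac{n(p_\ell-q_\ell)}{K\sqrt{d_\ell}}.$$

For $w\in\mathbb R^L$ let $A^w=\sum_\ell w_\ell A^{(\ell)}$, $u(w)=(w_\ell\sqrt{d_\ell})_{\ell\le L}$, and

$$s(w)=\|u(w)\|_2,\quad \theta(w)=\frac{\beta^Tu(w)}{s(w)},\quad b(w)=\sum_\ell|\beta_\ell u_\ell(w)|,\quad \deg(w)=\frac{s(w)^2}{\|w\|_\infty^2}.$$

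The SNR of HWF is $\tau_n^w=K\theta(w)^2$. The largest value of $\theta(w)$ is $\theta_*=\|\beta\|_2$, attained at the *oracle weights* $w^*_\ell=\beta_\ell/\sqrt{d_\ell}$. We call $\deg(w)$ the aggregated degree. For equal weights it is $\sum_\ell d_\ell$.

Given $w$ and a cap $B$, the estimator $\hat c_w$ is computed in two steps.

1. *Spectral embedding.* Let $\hat X_w$ solve
$$\Lambda(w)=\frac1r\max_{X\in\mathcal F_B}\langle A^w,X\rangle,\qquad \mathcal F_B=\{X:\ 0\preceq X\preceq I,\ X\mathbf 1=0,\ \operatorname{tr}X=r,\ \max_iX_{ii}\le B/n\}.$$
Let $U_w\in\mathbb R^{n\times r}$ hold its $r$ leading orthonormal eigenvectors.
2. *Clustering.* Fit the mixture $K^{-1}\sum_k\mathcal N(\nu_k,\sigma^2I_r)$ to the rows of $\sqrt nU_w$ by maximum likelihood over $\|\nu_k\|_2^2\le K$ and $0<\sigma\le1$. Assign each node to the nearest fitted center.

For $B=n$ the cap is void, and $U_w$ consists of the leading eigenvectors of $A^w$ compressed to $\mathbf 1^\perp$. In general, step 1 is the Fantope formulation of principal components (Vu et al., 2013) with bounded leverage scores. P. Zhang (2016) suppresses localized eigenvectors by a related diagonal regularization.

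### 2.2 Asymptotic mis-clustering error, uniformly over the weights

Let $\Phi$ be the standard normal distribution function and $Z_0\sim\mathcal N(0,1)$. For $\theta>1$ define

$$\mathcal E(\theta)=1-E\Big[\Phi\Big(Z_0+\sqrt{K(\theta^2-1)}\Big)^{K-1}\Big].$$

This is the limit in HWF's theorem at $\tau=K\theta^2$. It decreases strictly from $1-1/K$ to $0$.

Fix a constant $\Theta>0$, a sequence $D=D_n$, and deterministic subspaces $\mathcal S\subseteq\mathbb R^L$ of dimension $h=h_n\ge1$. The main case is $\mathcal S=\mathbb R^L$. Set

$$\mathcal W_n=\{w\in\mathcal S\setminus\{0\}:\ \deg(w)\ge D,\ b(w)\le\Theta s(w)\}.$$

The first constraint is void if $\min_\ell d_\ell\ge D$, and the second if $\theta_*\le\Theta$.

**Theorem 1.** *Assume one of the following conditions.*

- **(C)** *$D\to\infty$, $h=o(n)$, and $B\to\infty$ with $B^{14}(1/D+h/n)\to0$.*
- **(U)** *$B=n$, $D/\log n\to\infty$, and either $h=O(1)$ or $h=o(\min_\ell d_\ell)$.*

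*Then for every $\varepsilon>0$,*

$$\sup_{w\in\mathcal W_n:\ \theta(w)\ge1+\varepsilon}\big|\operatorname{err}(\hat c_w)-\mathcal E(\theta(w))\big|\overset{P}{\longrightarrow}0.$$

*Under (U), the same holds over nonnegative $w$ if $U_w$ is replaced by $\bar U_w$, the matrix of eigenvectors $2,\dots,K$ of $A^w$, with eigenvalues ordered by magnitude.*

**Remark 1.** The setting of HWF falls under (U) with $h=1$. Already there, $\log^4n$ is replaced by any rate $\gg\log n$, their variance-ratio condition (ii) is removed, and $L$ is arbitrary. Without a cap the order $\log n$ is a barrier. For one layer of degree $d=o(\log n)$, the noise has eigenvalues much larger than $\sqrt d$ (Benaych-Georges, Bordenave and Knowles, 2019).

**Remark 2.** The supremum is inside the probability. The theorem therefore applies to any rule for choosing $w$, with no sample splitting. Under (C) one may take $B=\log\min(D,n/h)$. This covers, for example, $\sqrt n$ layers of average degree $n^{-1/2}\log\log n$ each.

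Theorem 1 rests on a description of the embedding. Choose $v_1,\dots,v_K\in\mathbb R^r$ with $v_j^Tv_k=K1(j=k)-1$. Let $\xi$ be uniform on these vectors, and let $Z\sim\mathcal N(0,I_r)$ be independent of it. Put

$$Y_\theta=\rho\,\xi+Z/\theta,\qquad\rho=\rho(\theta)=\sqrt{1-\theta^{-2}},$$

and let $\mu_\theta$ be the law of $(\xi,Y_\theta)$. For $U\in\mathbb R^{n\times r}$ with rows $U_i$, let $\operatorname{emp}(U)$ be the empirical law of the pairs $(v_{c_i},\sqrt nU_i)$. Write $\mathsf W_2$ for the quadratic Wasserstein distance and $\sigma_j$ for the $j$th singular value. Set $\lambda(t)=t+1/t$ for $t>1$ and $\lambda(t)=2$ for $t\le1$.

**Proposition 1.** *Under (C) or (U), the following hold in probability, uniformly over $w\in\mathcal W_n$.*

*(a) $\Lambda(w)/s(w)-\lambda(\theta(w))\to0$.*

*(b) If $\theta(w)\ge1+\varepsilon$, then $\min_O\mathsf W_2(\operatorname{emp}(U_wO),\mu_{\theta(w)})\to0$, where $O$ ranges over orthogonal matrices.*

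*(c) Under (U), if $w\ge0$ and $\theta(w)\ge0$, then (b) holds for $\bar U_w$, the first eigenvector of $A^w$ is within $o(1)$ of $\pm\mathbf 1/\sqrt n$, and $\sigma_K(A^w)/\sigma_{K+1}(A^w)-\lambda(\theta(w))/2\to0$.*

### 2.3 Iterative spectral clustering

Let $\hat p_\ell$ and $\hat q_\ell$ be the averages of $A^{(\ell)}_{ij}$ over the ordered pairs that $\hat c_w$ places in the same cluster and in different clusters. The iterative method of HWF replaces $w$ by

$$w^+_\ell=\frac{\hat p_\ell-\hat q_\ell}{\hat p_\ell(1-\hat p_\ell)+r\hat q_\ell(1-\hat q_\ell)}.$$

Let $\psi(y)$ be the vector $v_k$ that maximizes $v_k^Ty$, and define

$$\alpha(\theta)=1-\frac Kr\mathcal E(\theta),\qquad\zeta(\theta)=\frac1rE[\psi(Y_\theta)^TZ],\qquad\kappa(\theta)=2\zeta\,(\rho\alpha+\zeta/\theta).$$

**Theorem 2.** *Suppose $\theta_*\to\theta_\infty\in(1,\infty)$, and that (C) or (U) holds with $h=L$ and $D=\min_\ell d_\ell$. Then for every $\varepsilon>0$,*

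$$\sup_{w:\ \theta(w)\ge1+\varepsilon}\Big\|u(w^+)-\alpha(\theta(w))^2\beta-\kappa(\theta(w))\frac{u(w)}{s(w)}\Big\|_2\overset P\longrightarrow0.\tag{1}$$

*Start the iteration at any data-dependent $w_0$ with $\Pr(\theta(w_0)\ge1+\varepsilon)\to1$. For every $j_n\to\infty$, the iterate $w_{j_n}$ satisfies $\operatorname{err}(\hat c_{w_{j_n}})\to\mathcal E(\theta_\infty)$ in probability.*

**Remark 3.** The factor $\alpha^2$ in (1) is attenuation caused by wrong labels. The term with $\kappa$ is overfitting, since the labels were fitted to the noise of $A^w$. It points along the current weights, so it slows the iteration without changing its limiting direction. The angle to the oracle weights contracts geometrically.

### 2.4 Spectral clustering with maximal eigenvalues

The next method needs neither a starting point nor a lower bound on individual degrees. Let $\hat\pi_\ell$ be the average of $A^{(\ell)}_{ij}$ over $i\le j$, and put $\hat s(w)^2=n\sum_\ell w_\ell^2\hat\pi_\ell(1-\hat\pi_\ell)$.

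**Theorem 3.** *Suppose $L=o(n)$ and $\theta_*\to\theta_\infty\in(1,\infty)$. Let $\hat w$ be given by one of the following rules.*

*(a) Assume (C) with $h=L$, and $\deg(w^*)\ge3D$. Maximize $\Lambda(w)/\hat s(w)$ over $w\ne0$ with $\hat s(w)^2\ge2D\|w\|_\infty^2$.*

*(b) Assume $p_\ell\ge q_\ell$ for all $\ell$, $\min_\ell d_\ell\gg L+\log n$, and $B=n$. Maximize HWF's eigenratio $\sigma_K(A^w)/\sigma_{K+1}(A^w)$ over the simplex.*

*Then $\theta(\hat w)\to\theta_\infty$ and $\operatorname{err}(\hat c_{\hat w})\to\mathcal E(\theta_\infty)$ in probability.*

The theorem allows every single layer, and also the equally weighted sum, to be below the spectral threshold.

### 2.5 The limit on the number of layers

**Theorem 4.** *Fix $\theta>1$ and put $y=r^2\theta^2$. Suppose $\liminf L/n>12y^3(y-1)$, and let $\pi=\pi_n\in(0,1)$ satisfy $nL\pi(1-\pi)\to\infty$. There are finite families $\mathcal P_n$ of balanced MPPMs with $p_\ell\ge q_\ell$, $(p_\ell+rq_\ell)/K=\pi$, $\theta_*\to\theta$ and $\deg(w^*)\to\infty$, such that*

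$$\inf_{\hat c}\max_{\mathcal P_n}E[\operatorname{err}(\hat c)]\longrightarrow1-1/K.$$

**Remark 4.** On these families the oracle has limiting error $\mathcal E(\theta)<1-1/K$, by Theorem 1 with $h=1$. Thus, for every $K$, the condition $L=o(n)$ cannot be weakened to $L=O(n)$. For $K=2$ the constant $12y^3(y-1)$ tends to zero as $\theta\downarrow1$. In that case $L=o(n)$ is necessary and sufficient for attaining the oracle error at every $\theta_\infty>1$.

### 2.6 $k$-means in place of the Gaussian mixture fit

Say that property (Q) holds if, for each $\theta>1$, the $K$-center $k$-means problem for the law of $Y_\theta$ has a unique solution, of the form $\{av_1,\dots,av_K\}$ with $a>0$.

**Proposition 2.** *Under (Q), Theorems 1–3 hold with $k$-means as the clustering step, and the first eigenvector may be kept alongside $\bar U_w$. Property (Q) holds for $K=2$.*

**Remark 5.** The proof of Lemma 1 in HWF uses (Q) for every $K$. It checks that the symmetric configuration is stationary, which does not establish global optimality. We do not prove (Q) for $K\ge3$. Theorems 1–4 as stated do not depend on it.

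## 3 Conclusions and Discussions

Learning $o(n)$ layer weights costs nothing in the limiting error of spectral clustering. Learning order $n$ weights can make recovery impossible. Several questions remain.

- The benchmark $\mathcal E(\theta_*)$ is the error of optimally weighted spectral clustering. We make no claim about the Bayes error, or about $\operatorname{err}(\hat c_w)$ when $\theta(w)\le1$.
- Each step in Theorem 2 requires a semidefinite program and a fit in fixed dimension. The maximizations in Theorem 3 are nonconvex, and the results of Lei, Zhang and Zhu (2023) suggest that finding a supercritical start can be hard.
- The best adaptive error when $L/n$ has a positive limit is not determined here.

## Appendix

### A.1 Organization

Section A.2 sets up notation. Section A.3 deduces Theorem 1 and Proposition 2 from Proposition 1, which is proved in Section A.4. Sections A.5–A.7 prove Theorems 2–4.

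### A.2 Notations and preliminaries

Except in Section A.7, we condition on a label sequence whose class proportions tend to $1/K$. Let $V$ have rows $v_{c_i}^T/\sqrt n$, and let $P$ be the orthogonal projector onto its column space. Then $V^TV\to I$ and $\|VV^T-P\|\to0$, where $\|\cdot\|$ is the operator norm. With $J=\mathbf 1\mathbf 1^T$ and $W(w)=A^w-EA^w$,

$$A^w=a(w)\,J/n+\beta^Tu(w)\,VV^T+W(w),\qquad a(w)=\frac nK\sum_\ell w_\ell(p_\ell+rq_\ell).\tag{2}$$

Let $\mathcal B$ be the unit ball of $\mathcal S$ for the norm

$$N(w)=\max\{s(w),\ \sqrt D\|w\|_\infty,\ b(w)/\Theta\}.$$

It contains every $w\in\mathcal W_n$ with $s(w)=1$. For $\eta\le1$ it has an $\eta$-net in this norm of size at most $(3/\eta)^h$. Put $\delta=1/D+h/n$. Since $d_\ell\le n$, we have $1/n\le\delta\to0$ under both (C) and (U). Constants $C,c>0$ do not depend on $n$ or on the weights.

The map $x\mapsto x(1-x)$ is 1-Lipschitz on $[0,1]$, so $|n\operatorname{Var}A^{(\ell)}_{ij}-d_\ell|\le K|\beta_\ell|\sqrt{d_\ell}$. This and Rosenthal's inequality give, for $w,w'\in\mathcal B$ and $k\ge3$,

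$$\big|n\operatorname{Cov}(W_{ij}(w),W_{ij}(w'))-u(w)^Tu(w')\big|\le K\Theta D^{-1/2},\qquad E|W_{ij}(w)|^k\le C_k\delta^{1/2}/n.\tag{3}$$

A GOE matrix is symmetric with independent entries $\mathcal N(0,(1+1(i=j))/n)$ for $i\le j$. With independent GOE matrices $G_\ell$, put $G(w)=\sum_\ell u_\ell(w)G_\ell$. Let $Q=[-n^{-1/2},n^{-1/2}]^n$ and $\|S\|_\square=\max_{x,y\in Q}x^TSy$.

Let $\Psi(U)$ have rows $\psi(U_i)^T/\sqrt n$, and let $\hat V$ have rows $v_{\hat c_i}^T/\sqrt n$. A matrix commuting with all symmetries of the simplex is scalar. Using (6) below for the first trace, we get

$$E[\xi\psi(Y_\theta)^T]=\alpha I,\qquad E[Z\psi(Y_\theta)^T]=\zeta I.\tag{4}$$

Convergence of empirical laws always means convergence in $\mathsf W_2$. The discontinuities of $\psi$ have Lebesgue measure zero, so

$$\operatorname{emp}(U)\to\mu_\theta,\ \ \|U'-U\|_F\to0\quad\Longrightarrow\quad\|\Psi(U')-\Psi(U)\|_F\to0.\tag{5}$$

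**Reduction to sequences.** Lemmas 1(a), 2 and 3 below, taken with rational parameters, give countably many events of probability tending to one. Every subsequence has a further subsequence along which, almost surely, each event occurs for all large $n$. Fix such a subsequence and realization. By scaling and compactness, a claim uniform in $w$ then follows once it is checked for every sequence $w=w_n\in\mathcal W_n$ with $s(w)=1$ and $\theta(w)\to\theta$. The sequence may depend on the realization. Outside the proofs of those three lemmas, Sections A.3–A.5 are deterministic arguments about such sequences.

### A.3 Proofs of Theorem 1 and Proposition 2

**Proof of Theorem 1.** Let $\theta>1$. The clustering step is invariant under orthogonal maps. By Proposition 1 we may therefore assume that it is applied to a matrix $U$ with $\operatorname{emp}(U)\to\mu_\theta$.

The square root of the optimal $k$-means cost is 1-Lipschitz in $\mathsf W_2$, and it is positive for the law of $Y_\theta$. Hence the average log-likelihood is at most $-r\log\sigma-c/\sigma^2$. The fitted $\sigma$ thus stays above some $\sigma_0>0$.

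For $\sigma\ge\sigma_0$, the log-density at $y$ is $-\|y\|^2/(2\sigma^2)$ plus a uniformly Lipschitz function. So the average log-likelihood converges uniformly on this compact parameter set. By Gibbs' inequality and the identifiability of finite Gaussian mixtures, the limit is maximized only by the centers $\{\rho v_k\}$ with $\sigma=1/\theta$. After relabeling, the fitted centers converge to $\rho v_k$. The limiting cell boundaries have measure zero, so $\|\hat V-\Psi(U)\|_F\to0$.

The vector $(v_k^TZ/\sqrt K)_k$ has the law of $(Z_k-\bar Z)_k$ for independent standard normals $Z_k$. Consequently

$$\Pr(\psi(Y_\theta)=\xi)=\Pr\Big(Z_1+\sqrt K\theta\rho>\max_{k\ge2}Z_k\Big)=1-\mathcal E(\theta).\tag{6}$$

The limiting confusion matrix has equal diagonal entries and smaller, equal off-diagonal entries. The identity relabeling is therefore optimal, and $\operatorname{err}(\hat c_w)\to\mathcal E(\theta)$. ∎

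**Proof of Proposition 2.** If laws converge in $\mathsf W_2$ to a law with infinite support and a unique optimal set of $K$ centers, then their optimal centers converge to that set (Pollard, 1982). Under (Q) this again gives $\|\hat V-\Psi(U)\|_F\to0$, which is all that any proof uses about the clustering step. By Proposition 1(c), the first eigenvector only adds a constant coordinate to the limit law.

Let $K=2$. After scaling, $Y=\pm a+Z_0$ with $a>0$ and a fair sign. The centers $x\pm R$ have cost $E(|Y-x|-R)^2$. Its minimum over $R$ is $EY^2+x^2-g(x)^2$, attained only at $R=g(x)=E|Y-x|$. By symmetry it suffices to show that $gg'<x$ for $x>0$.

Put $F=\Pr(|Y|\le x)$ and $e=E[Y-x\mid Y>x]$. Then $g=E\max(|Y|,x)=x+(1-F)e$ and $g'=F$, so

$$x-gg'=(1-F)(x-Fe).$$

Let $z=(a-x)_+$ and $\varphi=\Phi'$. Then $F\le2x\varphi(z)$. The normal mean excess $t+\varphi(t)/\Phi(t)$ increases in $t$, and $e$ is an average of its values at $\pm a-x\le z$. Hence $e\le z+2\varphi(z)$. With $c_0=\sqrt{2/\pi}$ and $t=(1-e^{-z^2})^{1/2}\ge z\exp(-z^2/2)$,

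$$Fe/x\le2z\varphi(z)+4\varphi(z)^2\le c_0t+c_0^2(1-t^2)\le\tfrac14+\tfrac2\pi<1.\qquad∎$$

### A.4 Proof of Proposition 1

We first compare $W(w)$ with $G(w)$ uniformly in $w$. The comparison yields an upper bound for the program and a nearly optimal feasible point with the required empirical law. We then show that all near-optimizers are close to that point.

#### A.4.1 Uniform Gaussian comparison

**Lemma 1.** *(a) With probability tending to one, $\sup_{w\in\mathcal B}\|W(w)\|_\square\le C$. Also $E\|W(w)\|_\square+E\|G(w)\|_\square\le CN(w)$.*

*(b) Fix $m$ and let $\mathcal M_m=\{\sum_{j\le m}x_jx_j^T:x_j\in Q\}$. For a deterministic nonempty set $\mathcal T\subseteq\mathcal M_m^2$ and a deterministic bounded function $f$ on it, put*

$$H(S,S')=\sup_{(X,X')\in\mathcal T}\{\langle S,X\rangle+\langle S',X'\rangle+f(X,X')\}.$$

*With probability tending to one,*

$$\sup_{w,w'\in\mathcal B}\big|H(W(w),W(w'))-EH(G(w),G(w'))\big|\le C\delta^{1/7}.$$

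*Proof.* (a) For $w\in\mathcal B$ and $x,y\in Q$, the variable $x^TW(w)y$ is a sum of independent centered terms bounded by $2/n$, with total variance at most $C/n$. Bernstein's inequality bounds its tail at $z\ge1$ by $2e^{-cnz}$. Take a union bound over the $4^n$ pairs of vertices of $Q$ and a $\frac12$-net of $\mathcal B$. The supremum over $\mathcal B$ is at most twice the maximum over the net. Integrating the tail bounds the expectation. Finally, $E\|G(w)\|_\square\le E\|G(w)\|\le Cs(w)$.

(b) Fix $w,w'\in\mathcal B$ and put $\eta=\delta^{1/6}$.

*Smoothing.* Fix a representation of each element of $\mathcal T$ by $2m$ vectors of $Q$. Divide $Q$ into cubes of side at most $\eta/\sqrt n$, and classify the elements by the cubes containing their vectors. From each class keep one element at which $f$ is within $\eta$ of its supremum on the class. At most $(C/\eta)^{2mn}$ elements remain, and $H$ changes by at most $C\eta(1+\|S\|_\square+\|S'\|_\square)$.

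Replace the remaining maximum by $(\eta/n)\log\sum\exp\{(n/\eta)(\cdot)\}$. This costs at most $C\eta\log(1/\eta)$. Matrices in $\mathcal M_m$ have entries bounded by $m/n$. Hence the second and third derivatives of the smoothed function in the pair $(S_{ij},S'_{ij})$ are bounded by $C/(\eta n)$ and $C/(\eta^2n)$.

*Replacement.* Replace the independent pairs $(W_{ij}(w),W_{ij}(w'))$, $i\le j$, by their Gaussian counterparts one at a time. By Taylor's formula and (3), an off-diagonal replacement changes the expectation by at most $C\delta^{1/2}/(\eta n)^2$. A diagonal one changes it by at most $C/(\eta n)^2$. Therefore

$$|EH(W(w),W(w'))-EH(G(w),G(w'))|\le C\eta\log(1/\eta)+C\delta^{1/2}\eta^{-2}\le C\delta^{1/7}.$$

*Concentration.* Changing one variable $A^{(\ell)}_{ij}$ changes $H$ by at most $a_\ell=2m(|w_\ell|+|w'_\ell|)/n\le C/n$. The corresponding Doob martingale increment is $A^{(\ell)}_{ij}-EA^{(\ell)}_{ij}$ times a predictable factor bounded by $a_\ell$. Since $\operatorname{Var}A^{(\ell)}_{ij}\le Kd_\ell/n$, the conditional variances sum to at most $C/n$. Freedman's inequality gives

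$$\Pr(|H-EH|>\delta^{1/7})\le2\exp(-cn\delta^{2/7}).$$

A $\delta^{1/7}$-net of $\mathcal B^2$ has logarithmic size $O(n\delta\log(1/\delta))=o(n\delta^{2/7})$, and $n\delta^{2/7}\to\infty$. A union bound proves the claim on the net. By (a), both terms in the claim are $C$-Lipschitz for $N$, which extends it to $\mathcal B^2$. ∎

#### A.4.2 The upper bound

**Lemma 2.** *Fix $t\ge0$ and $\varepsilon>0$. With probability tending to one, for all $w\in\mathcal B$ and all $X\succeq0$ with $\operatorname{tr}X\le1$ and $\max_iX_{ii}\le B/n$,*

$$\langle W(w)+tP,X\rangle\le\lambda(t)\operatorname{tr}X+\varepsilon.$$

*Proof under (C).* Let $g\sim\mathcal N(0,I_n/n)$. On the unit sphere, the increments of $x^TG(w)x$ have variance at most those of $2g^Tx$. By the Sudakov–Fernique inequality,

$$E\lambda_{\max}(G(w)+tP)\le\max_{0\le a\le1}\{2\sqrt{1-a}+ta\}+Cn^{-1/2}=\lambda(t)+Cn^{-1/2}.$$

This eigenvalue has variance at most $2/n$ by the Gaussian Poincaré inequality. Thus

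$$E\big(\lambda_{\max}(G(w)+tP)-\lambda(t)\big)_+\le Cn^{-1/2}.\tag{7}$$

Put $S=W(w)+tP-\lambda(t)I$. Apply Lemma 1 with $\mathcal T=\{(xx^T,0):x\in Q\}$ and $f=\langle tP-\lambda(t)I,xx^T\rangle$. Since $\|x\|_2\le1$ on $Q$, we obtain, simultaneously for $w\in\mathcal B$,

$$\max_{x\in Q}x^TSx\le C\delta^{1/7},\qquad\|S\|_\square\le C.$$

Now let $z\sim\mathcal N(0,X/B)$ be an auxiliary vector, and put $\bar z_i=z_i1(|z_i|\le T/\sqrt n)$. Then $E\bar z^TS\bar z\le CT^2\delta^{1/7}$. The sixth moment gives $E(z_i-\bar z_i)^2\le15/(nT^4)$. Grothendieck's inequality states that, for vectors $x_i,y_j$ in a Hilbert space,

$$\Big|\sum_{i,j}S_{ij}\langle x_i,y_j\rangle\Big|\le2n\|S\|_\square\max_i\|x_i\|\max_j\|y_j\|.$$

Apply it in $L^2$ to the two terms of $z_iz_j-\bar z_i\bar z_j=(z_i-\bar z_i)z_j+\bar z_i(z_j-\bar z_j)$. This gives

$$\langle S,X/B\rangle\le C(T^2\delta^{1/7}+T^{-2}).$$

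With $T^2=\delta^{-1/14}$ we get $\langle S,X\rangle\le CB\delta^{1/14}\to0$.

*Proof under (U).* We show that $\sup_{w\in\mathcal B}\lambda_{\max}(W(w)+tP)\le\lambda(t)+o_P(1)$. First take a deterministic sequence $w\in\mathcal B$, and write $W=W(w)$. Passing to a subsequence, assume $s(w)\to\sigma\le1$.

We use the following known bound (Latała, van Handel and Youssef, 2018; Benaych-Georges, Bordenave and Knowles, 2020). Suppose a symmetric matrix has independent centered entries on and above the diagonal, uniformly bounded by $o(1/\sqrt{\log n})$ and with variances at most $(1+o(1))/n$. Then its norm is at most $2+o_P(1)$.

Let $R=\max(D^{-1/2},n^{-1/4})$. Bennett's inequality gives

$$\Pr(|W_{ij}|>6R)\le2\big(C/(nR^2)\big)^6\le Cn^{-3}.$$

So truncation at $6R$ leaves $W$ unchanged with probability tending to one. By Cauchy–Schwarz it shifts each mean by $O(n^{-2})$. The quoted bound and (3) now give $\|W\|\le2+o_P(1)$.

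Let $x$ be a deterministic unit vector with $\|x\|_\infty\le C/\sqrt n$, and expand $E[x^TW^kx]$ over walks. Every edge must be used at least twice. Walks with $v$ vertices and $e$ distinct edges contribute $O(n^{v-1-e})$, and $v\le e+1$. By (3), an edge used more than twice adds a factor $o(1)$. Only trees with every edge used exactly twice survive. Such walks are closed, and their total is asymptotically the $k$th moment of the semicircle law of variance $\sigma^2$.

In the variance of $x^TW^kx$, only pairs of walks sharing an edge contribute. Their union is connected, so the variance is $O(n^{e+1}n^{-2}n^{-e})=O(1/n)$.

Let $\tilde V=V(V^TV)^{-1/2}$ and $z>\lambda(t)$. By polarization and the Neumann series, $\tilde V^T(zI-W)^{-1}\tilde V$ converges in probability to a scalar matrix. The scalar is at most $(z-\sqrt{z^2-4})/2$, and $t$ times this number is less than one. Hence $zI-W-tP\succ0$ with probability tending to one.

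This holds for every sequence $w$. If $h=O(1)$, a union bound gives $\lambda_{\max}(W(w)+tP)\le\lambda(t)+\eta$ throughout an $\eta$-net of $\mathcal B$.

If $h=o(\min_\ell d_\ell)$, note that the eigenvalue is a convex function of the Bernoulli variables, with Lipschitz constant $\sqrt2\|w\|_2\le(2/\min_\ell d_\ell)^{1/2}$. Its median is at most $\lambda(t)+o(1)$, uniformly in $w$. Talagrand's convex concentration inequality bounds the failure probability at one point by $4\exp(-c\eta^2\min_\ell d_\ell)$, and the union bound again applies.

In either case, $t=0$ and a symmetric net give $\sup_{\mathcal B}\|W(w)\|\le(2+\eta)/(1-\eta)$. This extends the bound from the net to $\mathcal B$ at a cost $O(\eta)$. ∎

#### A.4.3 A nearly optimal feasible point

Let $\mathcal U(t,\varepsilon,m)$ be the set of $U\in\mathbb R^{n\times r}$ with

$$U^TU=I,\qquad U^T\mathbf 1=0,\qquad\max_{i,j}U_{ij}^2\le m/n,\qquad\mathsf W_2(\operatorname{emp}(U),\mu_t)\le\varepsilon.$$

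The second weight vector in the next lemma is needed only for Theorem 2.

**Lemma 3.** *Fix $t>1$ and $\varepsilon>0$. There is an integer $m$ such that, with probability tending to one, the following holds. For all $w,w'\in\mathcal B$ with $s(w)=1$, some $U\in\mathcal U(t,\varepsilon,m)$ satisfies*

$$\langle W(w),UU^T\rangle+\langle W(w'),\Psi(U)\Psi(U)^T\rangle\ge\frac{2r}t+r\kappa(t)\,u(w)^Tu(w')-\varepsilon.\tag{8}$$

*Proof.* We first treat the Gaussian model, where $G=G(w)$ is a GOE matrix. Limits are in probability, and matrix errors $o(1)$ are in Frobenius norm. The functions $\rho,\alpha,\zeta$ are evaluated at $t$.

The $r$ largest eigenvalues of $G+tP$ tend to $t+1/t$ (Benaych-Georges and Nadakuditi, 2011, Theorem 2.1). For unit $x$ in their eigenspace and fixed $t'>1$, (7) gives

$$(t'-t)\|Px\|^2\le\lambda(t')-\lambda(t)+o(1).$$

Letting $t'\to t$ from both sides shows that $\|Px\|^2\to\rho^2$, uniformly in $x$.

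Choose the orthonormal basis $\tilde U$ of this eigenspace for which $V^T\tilde U$ is symmetric positive definite. Let $\Gamma$ be the orthonormal polar factor of $(I-P)\tilde U$. Then

$$\tilde U=U'+o(1),\qquad U'=\rho V+\Gamma/t.$$

The construction is equivariant under orthogonal maps fixing the columns of $V$. So $\Gamma$ is a uniform $r$-frame in their orthogonal complement. Such a frame can be coupled within $o(1)$ to a matrix of independent $\mathcal N(0,1/n)$ entries. Hence $\operatorname{emp}(U')\to\mu_t$.

The eigenvalue equation reads $GU'=(\rho/t)V+(\lambda(t)/t)\Gamma+o(1)$. Multiply it by $V^T$ and by $\Gamma^T$, and use $V^TGV\to0$. This gives

$$V^TG\Gamma\to\rho I,\qquad\Gamma^TG\Gamma\to(2/t)I,\qquad U'^TGU'\to(2/t)I.$$

Let $R$ be the projection of $\Psi(U')$ onto the orthogonal complement of the columns of $(V,\Gamma)$. By (4),

$$\Psi(U')=\alpha V+\zeta\Gamma+R+o(1).$$

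Given $\Gamma$, the matrix $R$ is fixed, and the law of $G$ is invariant under conjugation by orthogonal maps of that complement. We may therefore apply an independent Haar rotation of the complement to $R$. Since $\|G\|=O_P(1)$ and $\operatorname{tr}G/n\to0$, the matrices $R^TGV$, $R^TG\Gamma$ and $R^TGR$ all tend to zero. Thus

$$\langle G,\Psi(U')\Psi(U')^T\rangle\to r(2\alpha\zeta\rho+2\zeta^2/t)=r\kappa(t).$$

Moreover, $G(w')$ equals $u(w)^Tu(w')G$ plus an independent GOE matrix with coefficient at most one. That matrix contributes $o(1)$. So the Gaussian version of the left side of (8), evaluated at $U'$, equals $2r/t+r\kappa(t)u(w)^Tu(w')+o(1)$. The law of the error is controlled uniformly in $w,w'$.

Truncate the entries of $U'$ at $T/\sqrt n$, center the columns, and take the orthonormal polar factor. For a large constant $T$, the result $U$ has entries bounded by $CT/\sqrt n$ and is as close to $U'$ as we wish, with probability tending to one. By (5), for suitable $T$ and $m\ge r$, it lies in $\mathcal U(t,\varepsilon,m)$ and satisfies the Gaussian version of (8) with $\varepsilon/2$.

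Finally, take $f=0$ and

$$\mathcal T=\{(UU^T,\Psi(U)\Psi(U)^T):U\in\mathcal U(t,\varepsilon,m)\}\subseteq\mathcal M_{rm}^2.$$

The Gaussian supremum is bounded in absolute value by $r(\|G(w)\|+\|G(w')\|)$, which is uniformly integrable. The lower bound therefore passes to its expectation, and Lemma 1(b) completes the proof. ∎

#### A.4.4 Rigidity and conclusion

We now work with sequences, as in Section A.2. Call a sequence of matrices $F$ with $n$ rows *flat* if $\|F\|_F=O(1)$ and the squared row norms are uniformly $O(B/n)$. Sums of flat sequences are flat, and so are right multiples by matrices of bounded norm. By Lemma 2, scaling, and continuity of $\lambda$,

$$\langle W(w')+t_nVV^T,FF^T\rangle\le\lambda(t)\|F\|_F^2+o(1)\tag{9}$$

for flat $F$, $w'\in\mathcal B$ and real $t_n\to t$.

Call $U^0$ a *$t$-witness* if it has orthonormal columns, $U^0U^{0T}\in\mathcal F_B$, and

$$\operatorname{emp}(U^0)\to\mu_t,\qquad\langle W(w),U^0U^{0T}\rangle\ge2r/t-o(1).$$

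Since $B\to\infty$, Lemma 3 with $w'=0$ and a diagonal choice of rational parameters provide a $t$-witness for every $t>1$. It satisfies $V^TU^0\to\rho(t)I$. Put $M=\theta(w)VV^T+W(w)$.

**Lemma 4.** *Let $\theta>1$ and let $U^0$ be any $\theta$-witness. Suppose $0\preceq X\preceq I$, $\operatorname{tr}X=r$, $\max_iX_{ii}\le B/n$, and $\langle M,X\rangle\ge r\lambda(\theta)-o(1)$. Then $\|X-U^0U^{0T}\|_F\to0$.*

*Proof.* Put $S=\lambda(\theta)I-M$ and $\mathcal Q(F)=\operatorname{tr}(F^TSF)$. By (9), $\mathcal Q(F)\ge-o(1)$ for all flat $F$. Since $\theta\rho^2+2/\theta=\lambda(\theta)$, we also have $\mathcal Q(U^0)\le o(1)$. The $r\times r$ matrix $U^{0T}SU^0$ thus has eigenvalues at least $-o(1)$ and trace at most $o(1)$. It tends to zero.

Let $F=X^{1/2}$, which is flat and has $\mathcal Q(F)\le o(1)$. Put

$$F'=U^0(V^TU^0)^{-1}V^TF.$$

Since $V^TU^0\to\rho I$ with $\rho>0$, the sequence $F'$ is flat and $\mathcal Q(F')\to0$. The parallelogram identity gives

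$$\mathcal Q(F-F')=2\mathcal Q(F)+2\mathcal Q(F')-\mathcal Q(F+F')\le o(1).$$

On the other hand, $V^T(F-F')=0$. So (9) with $t=0$ yields

$$\mathcal Q(F-F')\ge(\lambda(\theta)-2)\|F-F'\|_F^2-o(1).$$

Hence $\|F-F'\|_F\to0$. The columns of $F'$ lie in the column space of $U^0$, so $\langle X,U^0U^{0T}\rangle\to r$. Finally, $\|X-U^0U^{0T}\|_F^2\le2r-2\langle X,U^0U^{0T}\rangle\to0$. ∎

**Proof of Proposition 1.** (a) By (2), $\langle A^w,X\rangle=\langle M,X\rangle$ on $\mathcal F_B$. Inequality (9) gives $\Lambda(w)\le\lambda(\theta)+o(1)$. A $t$-witness gives

$$\Lambda(w)\ge\theta(1-t^{-2})+2/t-o(1).$$

Take $t=\theta$ if $\theta>1$, and let $t\downarrow1$ otherwise.

(b) By (a), Lemma 4 applies to $\hat X_w$. The Davis–Kahan theorem gives $\|U_wO-U^0\|_F\to0$ for suitable orthogonal $O$. Hence $\operatorname{emp}(U_wO)\to\mu_\theta$.

(c) Under (U), inequality (9) gives $\|W(w)\|\le2+o(1)$ and $\lambda_{\max}(M)\le\lambda(\theta)+o(1)$. For $w\ge0$,

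$$a(w)\ge\sum_\ell w_\ell d_\ell\ge1/\|w\|_\infty\ge\sqrt D\to\infty.$$

So $A^w=a(w)J/n+M$ has one diverging eigenvalue. Its eigenvector $x_1$ is within $o(1)$ of $\pm\mathbf 1/\sqrt n$.

By interlacing, each of the next $r$ largest eigenvalues is at most $\lambda(\theta)+o(1)$. Their sum is at least $r\Lambda(w)-o(1)$. Indeed, $A^w\succeq M$, and the compressions of $M$ to $x_1^\perp$ and $\mathbf 1^\perp$ have eigenvalues differing by $o(1)$. So these $r$ eigenvalues all tend to $\lambda(\theta)$.

The matrix $EA^w$ is positive semidefinite of rank at most $K$. The remaining eigenvalues of $A^w$ therefore have magnitude at most $2+o(1)$. Part (a) applied to $-w$ shows that the smallest one tends to $-2$. This proves the eigenratio claim.

If $\theta>1$, the eigenvalue equation gives $\|a(w)(J/n)\bar U_w\|_F=O(1)$. Hence $\langle a(w)J/n,\bar U_w\bar U_w^T\rangle=O(1/a(w))$, and $\langle M,\bar U_w\bar U_w^T\rangle\to r\lambda(\theta)$. Lemma 4 now applies as in (b). ∎

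### A.5 Proof of Theorem 2

Take $\Theta=\theta_\infty+1$, so that $N=s$ for large $n$. Consider sequences with $s(w)=1$, $\theta(w)\to\theta>1$ and $w'\in\mathcal B$. Write $\gamma=u(w)^Tu(w')$ and $W'=W(w')$.

*Step 1: the overfitting term.* We claim that

$$\langle W',\hat V\hat V^T\rangle=r\kappa(\theta)\gamma+o(1).\tag{10}$$

Fix $\eta\in(0,1)$ and apply Lemma 3 to $(w,\eta w')$, with a diagonal choice of parameters. This gives frames $U$ with $UU^T\in\mathcal F_B$, $\operatorname{emp}(U)\to\mu_\theta$ and

$$\langle W(w),UU^T\rangle+\eta\langle W',\Psi(U)\Psi(U)^T\rangle\ge2r/\theta+\eta r\kappa\gamma-o(1).$$

By (9), the first term is at most $r\lambda(\theta)-r\theta\rho^2+o(1)=2r/\theta+o(1)$, and the second is $O(\eta)$. Therefore

$$\langle W',\Psi(U)\Psi(U)^T\rangle\ge r\kappa\gamma-o(1),\qquad\langle W(w),UU^T\rangle\ge2r/\theta-C\eta-o(1).$$

Letting $\eta\to0$ slowly produces a $\theta$-witness $U^0$ that satisfies the first of these inequalities. By Lemma 4, Section A.3 and (5), after relabeling we have $\|\hat V-\Psi(U^0)\|_F\to0$.

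Polarizing (9) for $\pm w'$ at $t=0$ gives, for flat $F,F'$ and each fixed $a>0$,

$$|\operatorname{tr}(F^TW'F')|\le a\|F\|_F^2+a^{-1}\|F'\|_F^2+o(1).$$

We may thus replace $\Psi(U^0)$ by $\hat V$ at a cost $o(1)$. This proves the lower bound in (10). Applying it to $-w'$ proves the upper bound.

*Step 2: the update.* Put $\hat\beta_\ell=n(\hat p_\ell-\hat q_\ell)/(K\sqrt{d_\ell})$. Then $\hat\beta^Tu(w')=\langle A^{w'},\Xi\rangle$, where

$$\Xi_{ij}=\frac nK\Big[\frac{1(\hat c_i=\hat c_j)}{n_{\rm in}}-\frac{1(\hat c_i\ne\hat c_j)}{n^2-n_{\rm in}}\Big]$$

and $n_{\rm in}$ counts the ordered pairs in the same cluster. We have $\langle J,\Xi\rangle=0$ exactly. The cluster proportions tend to $1/K$, so

$$\Xi=(r^{-1}+o(1))\hat V\hat V^T+o(1)J/n.$$

By (4), $\|V^T\hat V\|_F^2\to r\alpha^2$. Equations (2) and (10) and Lemma 1(a) now give

$$\hat\beta^Tu(w')=(\alpha^2\beta+\kappa u(w))^Tu(w')+o(1).$$

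Here $u(w')$ is an arbitrary sequence in the Euclidean unit ball. Hence $\|\hat\beta-\alpha^2\beta-\kappa u(w)\|_2\to0$.

Let $\hat d_\ell$ be $d_\ell$ computed from $\hat p_\ell,\hat q_\ell$, so that $u_\ell(w^+)=\hat\beta_\ell d_\ell/\hat d_\ell$. Apply Lemma 1(a) to the $\ell$th coordinate vector divided by $\sqrt{d_\ell}$. It shows that $\hat p_\ell$ and $\hat q_\ell$ are within $C\sqrt{d_\ell}/n$ of the interval between $p_\ell$ and $q_\ell$. That interval has length at most $K\Theta\sqrt{d_\ell}/n$. So $\max_\ell|\hat d_\ell/d_\ell-1|\le CD^{-1/2}$, and (1) follows.

*Step 3: contraction.* The map $\psi$ is a subgradient of a convex function, so $(\psi(Y_\theta)-\psi(\rho\xi))^TZ\ge0$. Thus $\zeta\ge0$. By Cauchy–Schwarz, $\zeta\le1$ and $\rho\alpha+\zeta/\theta=E[\psi(Y_\theta)^TY_\theta]/r\le1$. Hence $0\le\kappa\le2$.

Let $\phi$ be the angle between $u(w)$ and $\beta$, so that $\theta(w)=\theta_*\cos\phi$. By (1), uniformly over $\theta(w)\ge1+\varepsilon/2$,

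$$\tan\phi^+=\frac{\kappa\sin\phi}{\alpha^2\theta_*+\kappa\cos\phi}+o(1)\le\chi\tan\phi+o(1),\qquad\chi=\frac2{2+\alpha(1+\varepsilon/2)^2}<1.$$

By induction the iterates remain in this region, and $\tan\phi_j\le\chi^j\tan\phi_0+o(1)$ simultaneously for all $j$. So $\theta(w_{j_n})\to\theta_\infty$, and Theorem 1 applies. ∎

### A.6 Proof of Theorem 3

Take $\Theta=\theta_\infty+1$.

(a) Put $\tilde d_\ell=n\hat\pi_\ell(1-\hat\pi_\ell)$. The mean of $\hat\pi_\ell$ lies between $p_\ell$ and $q_\ell$, and its variance is at most $2Kd_\ell/n^3$. Hence

$$|\tilde d_\ell-d_\ell|\le n|\hat\pi_\ell-E\hat\pi_\ell|+K|\beta_\ell|\sqrt{d_\ell},$$

and

$$\Delta^2:=\sum_\ell(\tilde d_\ell-d_\ell)^2/d_\ell=O_P(L/n+\theta_*^2)=O_P(1).$$

By Cauchy–Schwarz, $|\hat s(w)^2-s(w)^2|\le\Delta\|w\|_\infty s(w)$. Therefore $|\hat s(w)-s(w)|\le\Delta\|w\|_\infty$ for every $w$.

Since $D\to\infty$, with probability tending to one the search set contains $w^*$ and is contained in $\mathcal W_n$. Moreover $\hat s/s\to1$ uniformly on it. Proposition 1(a) gives

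$$\lambda(\theta(\hat w))\ge\lambda(\theta_*)-o_P(1).$$

The function $\lambda$ is constant up to $1$ and strictly increasing afterwards, and $\theta(\hat w)\le\theta_*$. So $\theta(\hat w)\to\theta_\infty$, and Theorem 1 gives the error.

(b) Condition (U) holds with $h=L$ and $D=\min_\ell d_\ell$. The simplex lies in $\mathcal W_n$ and contains a positive multiple of $w^*$. Argue as in (a), using Proposition 1(c). ∎

### A.7 Proof of Theorem 4

*The family.* Put $k=\lceil2y\rceil\le3y$ and $m=\lfloor L/k\rfloor$. Form $m$ disjoint groups of $k$ layers, and let $S$ contain one layer from each group. With $d=n\pi(1-\pi)$ and $a=\theta\sqrt{d/m}/n$, set

$$(p_\ell,q_\ell)=(\pi+ra,\ \pi-a)\ \text{ for }\ell\in S,\qquad p_\ell=q_\ell=\pi\ \text{ for }\ell\notin S.$$

Since $a/(\pi(1-\pi))=\theta/\sqrt{md}\to0$, these are valid probabilities for large $n$, and $d_\ell/d\to1$ uniformly. Thus $\theta_*\to\theta$ and $\deg(w^*)\sim md\to\infty$. Let $\mathcal P_n$ consist of all choices of $S$. It suffices to bound the average risk when $S$ is uniform.

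*Two posterior samples.* Let $\mathcal L_{c,S}$ be the likelihood ratio against the law $P_0$ in which all entries are Bernoulli$(\pi)$, and let $\mathcal L$ be its prior average. Draw $(c',S')$ from the posterior, independently of $(c,S)$ given the data. Put

$$R=\|V^TV'\|_F\le r,\qquad\omega=|S\cap S'|/m,$$

where $V'$ is built from $c'$.

The joint density of the two samples and the data, relative to two independent priors and $P_0$, is $\mathcal L_{c,S}\mathcal L_{c',S'}/\mathcal L$. Also $\Pr(\mathcal L<\eta)\le\eta$. Hence, for $\varepsilon,\eta>0$,

$$\Pr(R>\varepsilon)\le\eta+\eta^{-1}E_{\rm ind}\big[1(R>\varepsilon)\,E_0(\mathcal L_{c,S}\mathcal L_{c',S'})\big],\tag{11}$$

where "ind" refers to two independent prior samples. By independence of the entries,

$$E_0(\mathcal L_{c,S}\mathcal L_{c',S'})=\prod_{i\le j}\Big(1+\frac{\theta^2}{nm}(v_{c_i}^Tv_{c_j})(v_{c'_i}^Tv_{c'_j})\Big)^{m\omega}\le e^{y/2}\exp(n\theta^2\omega R^2/2).$$

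*The restricted second moment.* Under the independent priors, $R$ and $\omega$ are independent. The matrix $V^TV'$ is an average of $n$ independent centered matrices of Frobenius norm $r$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives

$$\Pr\nolimits_{\rm ind}(R>x)\le2\exp\big(-nx^2/(2r^2)\big).$$

On the event $\omega\le3/(4y)$, the exponent $n\theta^2\omega R^2/2$ is at most $3nR^2/(8r^2)$. This part of the expectation in (11) therefore tends to zero.

For the other part, $m\omega$ is Binomial$(m,1/k)$ with $1/k\le1/(2y)$. Hence

$$\Pr\nolimits_{\rm ind}\big(\omega>3/(4y)\big)\le e^{-m/(8y^2)}\le e^{1-L/(24y^3)}.$$

Integrating the tail of $R$ over $[0,r]$ gives

$$E_{\rm ind}\,e^{n\theta^2R^2/2}\le1+ny\,e^{n(y-1)/2}.$$

The product of these two bounds tends to zero because $\liminf L/n>12y^3(y-1)$. Letting $\eta\to0$ in (11) shows that $R\to0$ in probability. As $R\le r$, we get $ER^2\to0$.

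*Conclusion.* For any estimator, $\|\hat V\hat V^T\|_F\le r$. By Cauchy–Schwarz,

$$E\|V^T\hat V\|_F^2=E\big\langle E[VV^T\mid A^{(1)},\dots,A^{(L)}],\hat V\hat V^T\big\rangle\le r\,(ER^2)^{1/2}\to0.$$

The left side does not depend on the labeling of $\hat c$. Under the best labeling,

$$0\le K(1-\operatorname{err}(\hat c))-1=\operatorname{tr}(V^T\hat V)\le\sqrt r\,\|V^T\hat V\|_F.$$

Thus $E[\operatorname{err}(\hat c)]\to1-1/K$, uniformly over estimators. ∎
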